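\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nbf}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bvee}{\mathbin{\bar\vee}}
\newcommand{\bwedge}{\mathbin{\bar\wedge}}
\newcommand{\thetabody}[1]{\mathrm{TH}_{#1}}
\newcommand{\Thetabody}[1]{\widetilde{\mathrm{TH}}_{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\LM}{LM}

\title{Theta Nuclear $p$-Norms via Evaluation on Rank-1 Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

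\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the theorems of Röhrich and Zhou on theta body relaxations of tensor nuclear $p$-norms. For $p\in\{1,2,\infty\}$, the theta bodies are unit balls of norms and keep all symmetries and all extreme points of the nuclear $p$-norm ball. Our proof of this uses neither Gröbner bases nor a Nullstellensatz. By a separate argument, we obtain the reduced Gröbner bases of the defining ideals without computing any $S$-polynomial.
\end{abstract}

\section*{Introduction}

A standard way to recover a low-rank tensor in $X=\R^{n_1\times\cdots\times n_d}$ from few linear measurements is to minimize the nuclear norm over all tensors that fit the data. For $d\geq3$ this norm is NP-hard to compute \cite{FL}. Rauhut and Stojanac \cite{RS} therefore replaced its unit ball by theta bodies, the semidefinite relaxations of Gouveia, Parrilo and Thomas \cite{GPT}.

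Röhrich and Zhou \cite{RZ} extended this approach to nuclear $p$-norms. They wrote the unit ball $B_p$ as the convex hull of the real zeros of an ideal $I_p$, determined the reduced Gröbner basis of $I_p$, and studied the theta bodies $\thetabody{k}(I_p)$ and the upper theta bodies $\Thetabody{k}(I_p)$. Their two main theorems \cite[Theorems 1 and 2]{RZ} can be stated as follows.

\begin{theorem}\label{thm:symmetry}
Let $p\in\{1,2,\infty\}$ and $k\geq1$, and let $T$ be $\thetabody{k}(I_p)$ or $\Thetabody{k}(I_p)$. Every $g\in\mathrm{GL}(X)$ with $g(B_p)=B_p$ satisfies $g(T)=T$. Moreover, $T$ is the unit ball of a norm.
\end{theorem}

\begin{theorem}\label{thm:extreme}
For the same $p$, $k$ and $T$, every extreme point of $B_p$ is an extreme point of $T$.
\end{theorem}

The difficulty in Theorem \ref{thm:symmetry} is that a theta body depends on the ideal, whereas a symmetry is only known to preserve the real zeros. In \cite{RZ} this is overcome by proving that $I_1$, $I_\infty$ and the ideal $I_0$ of rank-1 tensors are real reduced. That proof combines the Gröbner bases with Seidenberg's lemma, Hilbert's Nullstellensatz, the Real Nullstellensatz and a sum-of-squares criterion. For $p=2$, invariance is then worked out for $\mathrm{O}(n_1)\times\cdots\times\mathrm{O}(n_d)$, which leaves out symmetries such as the transposition of square matrices. Later, Fourier and Zhou \cite{FZ} showed that $I_2$ is real reduced as well, which covers all symmetries. They start from the same Gröbner bases and add associated primes, elimination and a Jacobian criterion.

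In Section \ref{sec:geometry} we prove both theorems without these tools. It suffices to follow the \emph{generators} of $I_p$ under a symmetry. For $p=2$ this is a comparison of coefficients of one quadratic form, and for $p\in\{1,\infty\}$ it is Lagrange interpolation. Theorem \ref{thm:extreme} holds because $T$ lies in the Euclidean ball circumscribed about $B_p$.

In Section \ref{sec:groebner} we also reprove the Gröbner basis theorem \cite[Theorem 2.4]{RZ} in all its cases. The original proof determines normal forms of arbitrary monomials and then applies Buchberger's criterion. We instead evaluate the standard monomials on rank-1 tensors, where they are visibly linearly independent. A reader interested only in Theorems \ref{thm:symmetry} and \ref{thm:extreme} may skip Sections \ref{sec:standard} and \ref{sec:groebner}.

The statements are due to \cite{RZ}, and the techniques are classical and are credited where they occur. Our contribution is the shorter route. No result of \cite{RS}, \cite{GPT}, \cite{RZ} or \cite{FZ} is assumed.

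\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Preliminaries}

We fix the notation and define the two kinds of theta bodies and the balls $B_p$.

\subsection{Notation}

Let $\nbf=(n_1,\dots,n_d)$ and $N=n_1\cdots n_d$, and put $[\nbf]=[n_1]\times\cdots\times[n_d]$, where $[n]=\{1,\dots,n\}$. The set $[\nbf]$ carries the lexicographic order $<$, with first element $\one=(1,\dots,1)$ and last element $\nbf$. It indexes the standard basis vectors $e_a$ of $X$ and the variables $x_a$ of $\R[X]$. We write $\norm{x}^2=\sum_a x_a^2$. The real zero set of an ideal $I$ is $\Vcal(I)$, and the ideal of all polynomials vanishing on a set $S\subset X$ is $\Ical(S)$.

\subsection{Theta Bodies}

Let $I\subset\R[X]$ be an ideal and $k\geq1$. A polynomial is \emph{$k$-sos modulo $I$} if it is congruent modulo $I$ to a sum of squares of polynomials of degree at most $k$. Let $V_{2k}\subset\R[X]/I$ be the image of the polynomials of degree at most $2k$, and let $\Sigma_k(I)\subset V_{2k}$ be the image of the $k$-sos polynomials. In the terminology of \cite{RZ}, the \emph{theta body} and the \emph{upper theta body} are the closed convex sets
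\begin{align*}
\thetabody{k}(I)&=\operatorname{cl}\{(l(x_a))_{a\in[\nbf]} : l\in V_{2k}^*,\ l(1)=1,\ l\geq0\text{ on }\Sigma_k(I)\},\\
\Thetabody{k}(I)&=\{y\in X : f(y)\geq0\text{ whenever $\deg f\leq1$ and $f$ is $k$-sos modulo $I$}\}.
\end{align*}
Call a functional $l$ as in the first line \emph{admissible}, and call $y=(l(x_a))_a$ its \emph{mean}. Evaluation at a point of $\Vcal(I)$ is admissible, and every admissible $l$ satisfies $l(f)=f(y)$ for $\deg f\leq1$. Hence
\begin{equation}\label{eq:inclusions}
\conv\Vcal(I)\subset\thetabody{k}(I)\subset\Thetabody{k}(I).
\end{equation}

\subsection{Nuclear $p$-Norms}\label{sec:nuclear}

Let $E_0$ be the set of all tensors $x=u^{(1)}\otimes\cdots\otimes u^{(d)}$ with $u^{(i)}\in\R^{n_i}$. In coordinates,
\begin{equation}\label{eq:segre}
x_a=u^{(1)}_{a_1}\cdots u^{(d)}_{a_d}.
\end{equation}
The unit ball of the \emph{nuclear $p$-norm} is $B_p=\conv\{x\in E_0:\norm{x}_p=1\}$, where $\norm{\cdot}_p$ is the entrywise $\ell_p$-norm. It satisfies $B_p=-B_p$, and the origin is an interior point because all $\pm e_a$ lie in $B_p$. Put
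\[
E_1=\{\pm e_a : a\in[\nbf]\},\quad
E_2=\{x\in E_0:\norm{x}=1\},\quad
E_\infty=E_0\cap\{\pm1\}^{[\nbf]}.
\]
Then $B_p=\conv E_p$ for $p\in\{1,2,\infty\}$. For $p=2$ this is the definition. For $p=1,\infty$, write $x\in E_0$ with $\norm{x}_p=1$ as a product of $\ell_p$-unit vectors, and expand each factor as a convex combination of vertices of the cross polytope or the cube.

The set $E_p$ lies on the Euclidean sphere of radius $\rho_p$, where $\rho_1=\rho_2=1$ and $\rho_\infty=\sqrt N$. Every point of a sphere is extreme in the ball it bounds, so $E_p$ is exactly the set of extreme points of $B_p$.

\section{Algebraic Description of Nuclear $p$-Norms}

In this section we recall the ideals $I_p$, identify their real zeros, and derive their reduced Gröbner bases.

\subsection{Algebraic Description}

Let $a\wedge b$ and $a\vee b$ be the componentwise minimum and maximum of $a,b\in[\nbf]$. The ideals of \cite{RZ} are
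\begin{align*}
I_0&=\gen{x_ax_b-x_{a\wedge b}x_{a\vee b} : a,b\in[\nbf]},\\
I_1&=\gen{\norm{x}^2-1}+\gen{x_a^3-x_a : a\in[\nbf]}+\gen{x_ax_b : a\neq b},\\
I_p&=I_0+\gen{\textstyle\sum_a x_a^p-1}\qquad\text{for integers }p\geq2,\\
I_\infty&=I_0+\gen{x_a^2-1 : a\in[\nbf]}.
\end{align*}
We include the usual verification of their zero sets (compare \cite[Lemma 2.1]{RZ}).

\begin{lemma}\label{lem:zeros}
$\Vcal(I_p)=E_p$ for $p\in\{0,1,2,\infty\}$.
\end{lemma}

\begin{proof}
The case $p=1$ is immediate, and the cases $p=2,\infty$ follow from $p=0$. By \eqref{eq:segre}, the generators of $I_0$ vanish on $E_0$. Conversely, let $0\neq x\in\Vcal(I_0)$, scaled so that $x_s=1$ for some $s$. Exchanging $a_i$ with $b_i$ changes neither $a\wedge b$ nor $a\vee b$, so it does not change the number $x_ax_b$. Making $d-1$ such exchanges, we get
\[
x_a=x_a\,x_s^{d-1}=x_{a_1s_2\dots s_d}\,x_{s_1a_2\dots s_d}\cdots x_{s_1s_2\dots a_d},
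\]
which has the form \eqref{eq:segre}.
\end{proof}

\subsection{Standard Monomials}\label{sec:standard}

We use the grevlex order with $x_a>x_b$ for $a<b$. Monomials are compared by degree first. In equal degree, $x^\alpha>x^\beta$ if the last nonzero entry of $\alpha-\beta$ is negative.

Let $\Gcal$ be a finite set of nonzero polynomials. A monomial is \emph{$\Gcal$-standard} if it is divisible by no leading monomial $\LM(g)$ with $g\in\Gcal$. A polynomial is $\Gcal$-standard if all its monomials are. The division algorithm \cite[Chapter 2]{CLO} turns any $f$ into a standard remainder, congruent to $f$ modulo $\gen{\Gcal}$. It only replaces nonstandard monomials by smaller ones, so \emph{a standard leading monomial survives in the remainder}.

A subset $\Gcal$ of an ideal $I$ is a \emph{Gröbner basis} of $I$ if no nonzero element of $I$ has a standard leading monomial. It is \emph{reduced} if its elements are monic, none of their leading monomials divides another, and all their other monomials are standard. The following criterion is well known; see \cite{AHH} for its use with toric ideals.

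\begin{lemma}\label{lem:criterion}
Let $I\subset J$ be ideals and $\Gcal\subset I$. If $0$ is the only $\Gcal$-standard polynomial in $J$, then $I=J$ and $\Gcal$ is a Gröbner basis of $I$.
\end{lemma}

\begin{proof}
Let $0\neq f\in J$. Its remainder is standard and lies in $J$, so it is zero. Thus $f\in\gen{\Gcal}\subset I$. Since $\LM(f)$ did not survive, it is not standard.
\end{proof}

For $J=\Ical(S)$, the hypothesis says that the standard monomials are linearly independent as functions on $S$.

\subsection{Gröbner Bases}\label{sec:groebner}

Let $a\bwedge b$ and $a\bvee b$ arise from $a\wedge b$ and $a\vee b$ by resetting the $i$-th entry to $n_i$ whenever $a_i=b_i$. The next theorem is \cite[Theorem 2.4]{RZ}, together with the real reducedness of $I_0$, $I_1$ and $I_\infty$, which is proved separately there. The case $p=2$ goes back to \cite{RS}.

\begin{theorem}\label{thm:groebner}
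The reduced Gröbner bases of $I_0$, $I_1$, $I_p$ $(2\leq p<\infty)$ and $I_\infty$ are
\begin{align*}
\Gcal_0&=\{x_ax_b-x_{a\wedge b}x_{a\vee b} : a<b,\text{ and }a_i>b_i\text{ for some }i\},\\
\Gcal_1&=\{x_ax_b : a<b\}\cup\{\norm{x}^2-1\}\cup\{x_a^3-x_a : a\neq\one\},\\
\Gcal_p&=\Gcal_0\cup\{\textstyle\sum_a x_a^p-1\},\\
\Gcal_\infty&=\{x_a^2-1 : a\in[\nbf]\}\\
&\quad\cup\{x_ax_b-x_{a\bwedge b}x_{a\bvee b} : a<b,\text{ and }a_i>b_i\text{ or }a_i=b_i<n_i\text{ for some }i\}.
\end{align*}
Moreover, $I_p=\Ical(E_p)$ for $p\in\{0,1,\infty\}$.
\end{theorem}

For $p=0$ we use the classical argument for Hibi rings \cite{Hibi}; see also the sorted monomials of \cite[Chapter 14]{Sturmfels}. For $p=\infty$ we run the same argument with exponents taken modulo $2$. Classifying monomials on a group of sign vectors by parities is also how Gouveia, Laurent, Parrilo and Thomas \cite[Section 3.1]{GLPT} find a linear basis modulo the cycle ideal of a binary matroid.

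\begin{proof}
In each binomial of $\Gcal_0$ or $\Gcal_\infty$ indexed by $a<b$, the index $a\vee b$, respectively $a\bvee b$, is componentwise at least $b$. The side condition says that it differs from $b$. So it comes after both $a$ and $b$, and the leading monomial is $x_ax_b$.

Write a monomial $x_{a^1}\cdots x_{a^r}$ with $a^1\leq\dots\leq a^r$ as the $d\times r$ array with columns $a^1,\dots,a^r$. Reading off the leading monomials, we find that the standard monomials are
\begin{itemize}
\item for $\Gcal_0$: the arrays whose rows are weakly increasing;
\item for $\Gcal_1$: the monomial $1$, all $x_a$, and the $x_a^2$ with $a\neq\one$;
\item for $\Gcal_p$: the $\Gcal_0$-standard monomials not divisible by $x_\one^p$;
\item for $\Gcal_\infty$: the arrays with distinct columns in which each row $i$ is weakly increasing and repeats no entry other than $n_i$.
\end{itemize}
In each of the four sets, the elements are monic, no leading monomial divides another, and all other monomials are on this list. So reducedness holds, and it remains to verify the hypothesis of Lemma \ref{lem:criterion}. We take $J=\Ical(E_p)$ for $p\in\{0,1,\infty\}$ and $J=I_p$ otherwise. The inclusion $\Gcal_p\subset I_p$ needs proof only for $p=\infty$.

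\medskip\noindent\emph{Case $p=0$.}
The substitution \eqref{eq:segre} turns an array into a monomial in the $u^{(i)}_t$, in which the exponent of $u^{(i)}_t$ counts the entries $t$ in row $i$. A weakly increasing row is determined by these counts. Hence distinct standard monomials become distinct monomials in $u$, and these are linearly independent as real functions.

\medskip\noindent\emph{Case $p=1$.}
Suppose that $c+\sum_a\beta_ax_a+\sum_{a\neq\one}\gamma_ax_a^2$ vanishes on $E_1$. The points $\pm e_\one$ give $c=\beta_\one=0$. The points $\pm e_a$ then give $\beta_a=\gamma_a=0$ for $a\neq\one$.

\medskip\noindent\emph{Case $2\leq p<\infty$.}
Let $f\in I_p$ be $\Gcal_p$-standard, and put $q=\sum_ax_a^p-1$. Write $f\equiv hq$ modulo $I_0$, where after division we may take $h$ to be $\Gcal_0$-standard. By the case $p=0$, two $\Gcal_0$-standard polynomials that are congruent modulo $I_0$ are equal. So $f$ is the remainder of $hq$ on division by $\Gcal_0$. If $h\neq0$, then $\LM(hq)=x_\one^p\LM(h)$ is $\Gcal_0$-standard, because initial columns of ones keep the rows weakly increasing. It would therefore survive in $f$, which has no monomial divisible by $x_\one^p$. Thus $h=0$ and $f=0$.

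\medskip\noindent\emph{Case $p=\infty$.}
The monomials
\[
x_a\,x_b\,x_{a\bwedge b}^2\qquad\text{and}\qquad x_{a\bwedge b}\,x_{a\bvee b}\,x_{a\wedge b}^2
\]
have the same entries in each row $i$. These are $a_i,a_i,n_i,n_i$ if $a_i=b_i$, and otherwise $a_i$, $b_i$ and twice their minimum. So the two monomials agree on $E_0$, and by the case $p=0$ their difference lies in $I_0$. Since squares of variables are $1$ modulo $I_\infty$, we obtain $\Gcal_\infty\subset I_\infty$.

Now apply \eqref{eq:segre} to a standard array of length $r$, with all $u^{(i)}_t\in\{\pm1\}$, and reduce the exponents modulo $2$. We claim that the resulting squarefree monomial $w$ in $u$ determines the array. An entry $t<n_i$ occurs at most once in row $i$, so it occurs exactly when $u^{(i)}_t$ divides $w$. Row $i$ consists of these entries in increasing order, followed by copies of $n_i$. This fixes the array up to the number of final columns equal to $\nbf$. That number is $0$ or $1$, as the columns are distinct. It is therefore fixed by the parity of $r$, which is the parity of the degree of $w$ in $u^{(1)}$. This proves the claim. Distinct squarefree monomials are linearly independent on the set of all sign vectors, so the standard monomials are linearly independent on $E_\infty$.
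\end{proof}

\begin{example}
For $3\times3$ matrices write $x_{ij}=u_iv_j$. Both $w=u_1u_2v_2v_3$ and $w'=u_1u_2u_3v_2$ prescribe the entries $1,2$ for the first row and the entry $2$ for the second, all other entries being $3$. The length is even for $w$ and odd for $w'$. The $\Gcal_\infty$-standard arrays are therefore
\[
\begin{pmatrix}1&2\\2&3\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&2&3\\2&3&3\end{pmatrix},
\]
that is, $x_{12}x_{23}$ and $x_{12}x_{23}x_{33}$.
\end{example}

\section{Geometry of Theta Bodies}\label{sec:geometry}

We now prove Theorems \ref{thm:symmetry} and \ref{thm:extreme}. Throughout, $p\in\{1,2,\infty\}$, $k\geq1$, and $T$ is $\thetabody{k}(I_p)$ or $\Thetabody{k}(I_p)$. From the previous section the proofs use only Lemma \ref{lem:zeros}. Together with \eqref{eq:inclusions}, it gives $B_p\subset T$.

\subsection{Reducedness of $I_p$}

The following lemma is as much of real reducedness as we need.

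\begin{lemma}\label{lem:vanishing}
Let $f\in\R[X]$ vanish on $E_p$. If $p=2$, assume in addition that $f$ is a quadratic form plus a constant. Then $f\in I_p$.
\end{lemma}

\begin{proof}
Let $p\in\{1,\infty\}$. Then $I_p$ contains $K=\gen{x_a^3-x_a : a\in[\nbf]}$. By Lagrange interpolation in each variable, $\R[X]/K$ is the ring of all real functions on the grid $\{-1,0,1\}^{[\nbf]}$. For a grid point $v\notin E_p=\Vcal(I_p)$, choose $h\in I_p$ with $h(v)=1$. The indicator function $\delta_v=h\delta_v$ then lies in $I_p/K$. On the grid, $f$ is a linear combination of these $\delta_v$, so $f\in I_p$.

Let $p=2$. After adding a multiple of $\norm{x}^2-1$, we may assume that $f$ is a quadratic form. By homogeneity it vanishes on all of $E_0$. After replacing each $x_ax_b$ by $x_{a\wedge b}x_{a\vee b}$, we may also assume that $f=\sum c_{ab}x_ax_b$, summed over the pairs with $a_i\leq b_i$ for all $i$. By \eqref{eq:segre},
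\[
\sum c_{ab}\prod_{i=1}^d u^{(i)}_{a_i}u^{(i)}_{b_i}=0\qquad\text{for all real }u.
\]
Since $a_i\leq b_i$, the product determines the pair $(a,b)$. Hence every $c_{ab}$ is zero.
\end{proof}

\begin{remark}
Although we do not need it, Theorem \ref{thm:groebner} removes the extra assumption for $p=2$. If $f$ vanishes on $E_2=-E_2$, then so do its even and odd parts. Multiplying their terms by powers of $\norm{x}^2$ makes each part homogeneous without changing its class modulo $I_2$. Each part then vanishes on $E_0$ and so lies in $I_0$. This recovers the equality $I_2=\Ical(E_2)$ of \cite{FZ}.
\end{remark}

\subsection{Symmetries of Theta Bodies}

To be a unit ball, $T$ must be bounded. The next lemma is an instance of the easy half of the description of $\Thetabody{1}$ by convex quadrics in \cite{GPT}. That description, applied to the same quadric, underlies the proof of Theorem \ref{thm:extreme} in \cite{RZ}.

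\begin{lemma}\label{lem:ball}
Every $y\in T$ satisfies $\norm{y}\leq\rho_p$.
\end{lemma}

\begin{proof}
Assume $y\neq0$, and put $\rho=\rho_p$ and $v=\rho y/\norm{y}$. Since $\norm{x}^2-\rho^2\in I_p$, we have
\[
2\rho^2-2\langle v,x\rangle\equiv\sum_a(x_a-v_a)^2\pmod{I_p}.
\]
So the left side is nonnegative at $y\in\Thetabody{k}(I_p)$, which means that $\rho\norm{y}\leq\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:symmetry}]
The map $g$ permutes the extreme points of $B_p$, so $g(E_p)=E_p$. If $f$ is one of the defining generators of $I_p$, then $f\circ g$ vanishes on $E_p$. For $p=2$ it is, like $f$, a quadratic form plus a constant. Lemma \ref{lem:vanishing} gives $f\circ g\in I_p$. Thus the ring homomorphism $f\mapsto f\circ g$ maps $I_p$ into itself. As it preserves degrees, it acts on $V_{2k}$ and sends $k$-sos polynomials modulo $I_p$ to $k$-sos polynomials modulo $I_p$.

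If $y\in\Thetabody{k}(I_p)$ and $f$ is $k$-sos modulo $I_p$ of degree at most $1$, then $f(gy)=(f\circ g)(y)\geq0$. If $l$ is admissible with mean $y$, then $f\mapsto l(f\circ g)$ is admissible with mean $gy$, and continuity of $g$ takes care of the closure. In both cases $g(T)\subset T$. The same holds for $g^{-1}$, so $g(T)=T$.

Taking $g=-\mathrm{Id}$ gives $T=-T$. The closed convex set $T$ contains the neighborhood $B_p$ of the origin and is bounded by Lemma \ref{lem:ball}. It is therefore the unit ball of a norm.
\end{proof}

\subsection{Extreme Points of Theta Bodies}

\begin{proof}[Proof of Theorem \ref{thm:extreme}]
An extreme point $v$ of $B_p$ lies in $E_p$, so $v\in T$ and $\norm{v}=\rho_p$. By Lemma \ref{lem:ball}, $T$ is contained in the Euclidean ball of radius $\rho_p$. The point $v$ is extreme in this ball, hence also in $T$.
\end{proof}

\end{document}
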